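# Measuring Discrimination from Outcomes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome tests look for discrimination by comparing the success of people accepted from two groups. The quantity of interest, however, is the gap between the groups' decision thresholds, which average outcomes do not reveal. Gaebler and Goel showed that, if the risk distributions have a monotone likelihood ratio, the sign of this gap can sometimes be certified. Here we show that the gap itself is determined by the *distribution* of outcomes, for arbitrary risk distributions and without covariates, instruments, or decision rates. This holds for outcomes with additive errors of unknown law, for durations with proportional hazards and an unknown baseline, and for counts from an unknown exponential family. Among exponential families, we characterize exactly which outcome scales permit identification; binary scales do not. In each identified case we construct a consistent estimator and, under a monotone likelihood ratio, a finite-sample test that eventually detects every double standard. For additive errors, we also give confidence intervals that shrink whatever the error law, and we prove that their rates are optimal for Gaussian, logistic, and worst-case errors.

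## 1 Introduction

A decision maker discriminates, in the sense of Becker (1957, 1993), by holding two groups to different standards. A bank, for instance, may demand a higher expected return before lending to one group than to the other. Becker's outcome test looks for such a double standard in the average performance of the loans that were made. But the standard is a property of the weakest accepted applicants, while the average also reflects all the others. Because of this problem of *inframarginality*, the difference in averages can have the wrong size or the wrong sign (Ayres, 2002; Simoiu et al., 2017).

Existing remedies need either special data or restrictions on the unobserved distribution of risk. In the equilibrium model of Knowles et al. (2001), average and marginal outcomes coincide, but only because differences in risk disappear. Anwar and Fang (2006), Arnold et al. (2018), and Marx (2022) compare decision makers who face similar cases. Such designs can reach the margin, but they require records of who decided each case and credible assumptions about how cases were assigned. The threshold test of Simoiu et al. (2017), extended by Pierson et al. (2018) and Yuan and Ye (2026), needs only aggregate rates, but its estimates rely on parametric risk distributions. Jung et al. (2024) estimate risk directly, at the cost of detailed covariates. Bharadwaj et al. (2024) use whole distributions of wages to test for purely statistical discrimination, in a setting where the decision maker's valuations are reflected in the data.

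Our starting point is the robust outcome test of Gaebler and Goel (2025). They assume that the groups' risk distributions satisfy the monotone likelihood ratio property (MLRP), and prove that a group with a lower decision rate and a higher success rate must face a higher threshold. Three of the limitations they identify motivate this paper. The guarantee can fail when one group is easier to assess than the other. The test is silent when the two comparisons disagree. And it does not measure how much discrimination there is.

Here we show that all three limitations can be overcome when the outcome is recorded in more detail than success or failure. It is enough, for example, to know the date of each default, provided hazards are proportional. We place no restriction on the shapes of the risk distributions. We assume instead that outcomes arise from risk in the same way in both groups, through a mechanism of known type that contains an unknown function. In the additive case, the groups may also differ in how predictable they are. The threshold gap is then point identified and can be estimated consistently (Theorem 3). The MLRP takes on a new role: it makes possible a valid test that detects every double standard, without any smoothness assumptions (Theorem 4). Finally, we determine how precisely the gap can be measured under additive errors (Theorem 5).

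The closest technical work concerns estimating the endpoint of one distribution from noisy data. There, the noise is taken to be small (Hall and Simar, 2002), known (Goldenshluger and Tsybakov, 2004; Brunel et al., 2021), Gaussian with unknown variance (Schwarz and Van Bellegem, 2010; Kneip et al., 2015), or symmetric (Florens et al., 2020). Capitao-Miniconi et al. (2023) allow unknown noise by exploiting multivariate structure. In our setting neither endpoint need be identified, and yet their difference is. Cancelling a common convolution factor is familiar from blind channel identification (Xu et al., 1995). Arguments based on extreme outcomes appear in selection models (D'Haultfœuille and Maurel, 2013), and arguments based on Laplace transforms in duration models (Elbers and Ridder, 1982).

## 2 Statistical Guarantees

We begin with two explicit procedures. Both rest on the observation that the worst outcomes come disproportionately from people who were barely accepted.

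### 2.1 Formal Setup

We adopt the framework of Gaebler and Goel (2025). Each individual has a group $G\in\{0,1\}$ and a utility $U$, which summarizes the decision maker's forecast of an outcome $Y$. Larger values of both are better. The *risk distribution* $F_g$ is the law of $U$ in group $g$, and $\mathbb E|U|<\infty$. An individual in group $g$ is accepted ($D=1$) exactly when $U\ge t_g$. The analyst never sees $U$, and sees $Y$ only when $D=1$.

Let $q_g=\Pr(D=1\mid G=g)\in(0,1)$ be the decision rate. Let $\mu_g$ and $\nu_g$ be the laws of $U$ and of $Y$ among the accepted members of group $g$. We call $\nu_0,\nu_1$ the *outcome laws*.

Write $t(\pi)$ for the lower endpoint of the support of a distribution $\pi$. Moving a threshold across an empty region changes no decision, so we take $t_g=t(\mu_g)$. Our target is the *threshold gap*
$$\Delta=t_1-t_0 .$$

Define
$$\kappa=\min\left\{1,\ \frac{q_0/(1-q_0)}{q_1/(1-q_1)}\right\}.$$
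The *tail test* indicates discrimination against group 1 if, for some $y$,
$$\Pr(Y\le y\mid D=1,G=1)<\kappa\cdot\Pr(Y\le y\mid D=1,G=0).\tag{1}$$

Recall that the MLRP holds when $\Pr(G=1\mid U=u)$ is monotone in $u$, in either direction.

**Proposition 1.** *Suppose that $K_u(y)=\Pr(Y\le y\mid U=u,G=g)$ does not depend on $g$ and is non-increasing in $u$.*

1. *Under the MLRP, Eq. (1) implies $t_0<t_1$. Moreover, Eq. (1) holds for some $y$ whenever the robust outcome test indicates discrimination against group 1.*
2. *Suppose that, for all $u<u'$ and $\gamma>0$, some $y$ satisfies $K_{u'}(y)<\gamma K_u(y)$. Then $t_0<t_1$ implies Eq. (1) for some $y$.*
3. *Suppose that $Y=U+\varepsilon$, where $\varepsilon$ is independent of $(U,G)$ and $\mathbb E e^{-s\varepsilon}<\infty$ for all $s>0$. Then the hypothesis of part 2 holds. Further, with or without the MLRP,*
$$\Delta=\lim_{s\to\infty}\left[\frac{\int y\,e^{-sy}\,d\nu_1}{\int e^{-sy}\,d\nu_1}-\frac{\int y\,e^{-sy}\,d\nu_0}{\int e^{-sy}\,d\nu_0}\right].\tag{2}$$

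For binary outcomes, where $U$ is the probability of success, the assumption on $K_u$ holds automatically, and part 1 strictly improves on the robust outcome test. Suppose groups 0 and 1 have approval rates of 50% and 60%, and default rates of 10% and 5%. The robust outcome test is inconclusive, but $\kappa=2/3$ and Eq. (1) holds.

Parts 1 and 2 together give a test that is correct and never inconclusive. In part 3, the bracketed expression at $s=0$ is Becker's outcome test. Placing more and more weight on poor outcomes removes its inframarginality bias.

### 2.2 Proof of Proposition 1

We use one elementary fact repeatedly. If $t(\pi)$ is finite, then
$$\log\int e^{-su}\,d\pi(u)=-s\,t(\pi)+o(s)\qquad\text{as } s\to\infty.\tag{3}$$
Indeed, for $t=t(\pi)$ and any $x>0$, the integral lies between $\pi([t,t+x])e^{-s(t+x)}$ and $e^{-st}$.

The MLRP enters through the following lemma.

**Lemma 2.** *Suppose the MLRP holds and $t_1\le t_0$. Then either $\mu_1\ge\kappa\mu_0$ as measures, or $\mu_0$ dominates $\mu_1$ in the likelihood ratio order.*

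*Proof.* Let $f_g$ be the density of $F_g$ with respect to $F_0+F_1$.

Suppose first that $f_1/f_0$ is non-decreasing, so that $f_1(u)f_0(u')\ge f_0(u)f_1(u')$ for $u'<u$. Integrating over $u'<t_0$ and over $u$ in a set $E\subseteq[t_0,\infty)$ gives
$$F_1(E)(1-q_0)\ge F_0(E)\,F_1((-\infty,t_0))\ge F_0(E)(1-q_1).$$
Since $F_g(E)=q_g\mu_g(E)$, we obtain $\mu_1\ge\kappa\mu_0$.

Otherwise $f_0/f_1$ is non-decreasing. On $[t_1,\infty)$, the likelihood ratio of $\mu_0$ to $\mu_1$ is proportional to $\mathbf 1(u\ge t_0)f_0(u)/f_1(u)$, which is also non-decreasing. ∎

*Proof of Proposition 1.* For part 1, suppose $t_1\le t_0$. The function $u\mapsto K_u(y)$ is non-negative and non-increasing. Either conclusion of Lemma 2 therefore gives $\int K_u(y)\,d\mu_1\ge\kappa\int K_u(y)\,d\mu_0$, so Eq. (1) fails for every $y$.

If the robust outcome test indicates discrimination against group 1, then $q_0>q_1$, so $\kappa=1$. In addition, $\nu_1$ has a larger mean than $\nu_0$, so its distribution function is smaller somewhere.

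For part 2, choose $u\in(t_0,t_1)$. Then
$$\nu_1((-\infty,y])\le K_{t_1}(y),\qquad \nu_0((-\infty,y])\ge\mu_0([t_0,u])\,K_u(y).$$
Apply the hypothesis with $u'=t_1$ and $\gamma=\kappa\,\mu_0([t_0,u])$.

For part 3, suppose $K_{u'}\ge\gamma K_u$ everywhere. Integrating against $se^{-sy}\,dy$ and cancelling $\mathbb Ee^{-s\varepsilon}$ gives $e^{-su'}\ge\gamma e^{-su}$. This is false for large $s$, so the hypothesis of part 2 holds.

Finally, the $g$-th ratio in Eq. (2) is minus the derivative in $s$ of
$$\log\int e^{-su}\,d\mu_g+\log\mathbb Ee^{-s\varepsilon}.$$
The second term is the same in both groups and cancels. The first is convex, so by Eq. (3) its derivative tends to $-t_g$. ∎

## 3 General Outcomes and Quasi-Rational Decision Makers

Parts 2 and 3 of Proposition 1 need outcomes so poor that they single out marginal individuals. Such outcomes need not exist. Even a very safe borrower may default at once, and even a strong paper may go uncited. Our main result shows that they are not needed.

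We consider three types of outcome. The type is known to the analyst, and everything else is unknown.

- **Additive outcomes**, such as returns or performance scores. In group $g$, $Y=U+\varepsilon_g$ with $\varepsilon_g$ independent of $U$. The error laws are arbitrary, except that one is the other convolved with a centered Gaussian of unknown, possibly zero, variance. Writing hats for characteristic functions, this means that, for some $v\in\mathbb R$,
$$\hat\varepsilon_1(\xi)=e^{-v\xi^2}\hat\varepsilon_0(\xi).$$

- **Durations**, such as time to default or rearrest, censored at a horizon $T$. For $0\le y<T$,
$$\Pr(Y>y\mid U=u,G)=\exp\left(-\Lambda(y)e^{-u}\right).$$
The baseline $\Lambda$ is finite, continuous, non-decreasing, and not identically zero on $[0,T)$, with $\Lambda(0)=0$.

- **Exponential families**, such as counts or grades. Given $U=u$ and $G$, the law of $Y$ is $e^{uy}h(dy)/Z(u)$, where $h$ is an arbitrary base measure and $Z(u)=\int e^{uy}\,dh$. The accepted utilities lie in some compact interval on which $Z$ is finite.

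The gap is measured, respectively, in units of the outcome, as a log hazard ratio, and in the natural parameter. The additive type includes the normal signal model of Phelps (1972) with group-specific precision, in which the MLRP generally fails. The exponential type includes the usual binary model, with $U$ the log odds of success, whenever the accepted log odds are bounded.

A *model* $M$ consists of $\mu_0$, $\mu_1$, and the unknown error laws, baseline, or base measure. We call $h$ *rich* if its support $\mathcal Y$ is unbounded below or satisfies
$$\sum_{y\in\mathcal Y}\frac1{1+|y|}=\infty.$$
Intervals and the non-negative integers are rich. Finite sets are not. The set $\mathcal Y$ is also the support of the outcome laws, so richness is a property of observables.

**Theorem 3.** *Consider additive outcomes, durations, or exponential families with a rich base measure.*

1. *Any two models of the same type with the same outcome laws have the same threshold gap.*
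2. *For each type there is one estimator $\hat\Delta_n$, computed from $n$ independent accepted outcomes per group, such that $\hat\Delta_n\to\Delta$ almost surely in every model of that type.*

*Conversely, suppose $h$ is not rich and $Z$ is finite on an open interval of length greater than $2\delta>0$. Then there are two populations with base measure $h$, both satisfying the MLRP, that have identical decision rates and outcome laws, but gaps $0$ and $\delta$.*

Parts 1 and 2 require no ordering, overlap, or smoothness of the risk distributions. The errors may be skewed or heavy-tailed, and the follow-up period may be arbitrarily short. The converse shows that, with binary outcomes, no refinement of the robust outcome test can always be conclusive.

Identification does not by itself yield a valid test. Giving a tiny share of accepted group 1 members the utility $t_0$ erases a positive gap while changing the data arbitrarily little. So, if risk distributions are unrestricted, no test of $\Delta\le0$ has power exceeding its level. The MLRP rules out this construction.

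To state the result, let $\mathcal M_B$ be the set of models of a given type with $|\Delta|\le B$ and $\int(u-t_g)\,d\mu_g\le B$ for both groups. For exponential families, we also require $\mu_g$ to be supported on $[t_g,t_g+B]$. Every model belongs to some $\mathcal M_B$.

**Theorem 4.** *Fix one of the three identified types in Theorem 3, a bound $B$, and a level $\alpha$. There is a test based on $n$ independent applicants per group with the following properties.*

1. *If the MLRP holds, the model is in $\mathcal M_B$, and $\Delta\le0$, then it rejects with probability at most $\alpha$, for every $n$.*
2. *In every population of that type with $\Delta>0$, the probability that it fails to reject tends to zero exponentially in $n$.*

Theorem 3 also extends to quasi-rational decision makers, because parts 1 and 2 use only the lower endpoints of $\mu_0$ and $\mu_1$. Suppose a person with utility $u$ is accepted with probability $d(u-\theta_g)$, independently of the outcome given $(U,G)$. Let $d$ be any unknown non-decreasing curve that is zero below some point and positive above it. If each risk distribution has positive density where its curve leaves zero, then the endpoints differ by $\theta_1-\theta_0$, which is therefore identified. No likelihood ratio condition on the curves is needed.

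Some restriction on $d$ is necessary. Two shifts of a logistic curve have a bounded ratio, which can be absorbed into the risk distribution without changing the outcome law.

## 4 Assessing Precision

We next ask how accurately the gap can be measured for additive outcomes. A uniform answer requires that some people lie near each threshold.

Fix an integer $m\ge1$ and $B\ge2$. Let $\mathcal S$ be the set of additive models in $\mathcal M_B$ such that, in each group,
$$\Big|\mu_g([t_g,t_g+x])-\sum_{j=1}^m c_jx^j\Big|\le Bx^{m+1}\qquad(0\le x\le1)\tag{4}$$
for some group-specific coefficients with $c_1\ge1/B$ and $|c_j|\le B$. For $m=1$ and large $B$, it suffices that the risk density be positive and Lipschitz just above the threshold. The class $\mathcal S$ places no further restriction on the errors.

We measure the distance between two pairs of laws by the larger of the two Kolmogorov distances. Set
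$$r_n=\sqrt{\log(4/\alpha)/(2n)}.$$
Given $n$ accepted outcomes per group, let $I_n$ be the smallest closed interval containing the gaps of all models in $\mathcal S$ whose outcome laws are at distance less than $r_n$ from the empirical ones.

**Theorem 5.** *For every model in $\mathcal S$ and every $n$, the interval $I_n$ contains $\Delta$ with probability at least $1-\alpha$. In addition:*

1. *Fix any admissible pair of error laws with finite means. Uniformly over models in $\mathcal S$ with these errors, with probability at least $1-\alpha$, the interval contains $\Delta$ and has length $O\big((\log n)^{-(m+1)}\big)$. If $|\hat\varepsilon_g(\xi)|\ge c\exp(-|\xi|^\gamma/c)$ for both groups and some $c,\gamma>0$, its length is*
$$O\big((\log n)^{-(m+1)(1+1/\gamma)}\big).$$
*If both $|\hat\varepsilon_g(\xi)|$ are bounded below by a multiple of a power of $1/(1+|\xi|)$, its length is polynomially small in $n$.*

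2. *Suppose both groups have the same error law, with finite mean, and that $|\hat\varepsilon(\xi)|\le\exp(-c|\xi|^\gamma)/c$. Allow $\gamma=\infty$ to mean that $\hat\varepsilon$ has bounded support. Then for each large $n$ there are two populations with models in $\mathcal S$ and this error law, whose gaps are $0$ and*
$$\delta_n\ge c'(\log n)^{-(m+1)(1+1/\gamma)},$$
*where $c'>0$, and whose samples have total variation distance tending to zero. Both satisfy the MLRP, and they have the same decision rates.*

The two parts give the following exact orders.

| Error law | Optimal precision | When $m=1$ |
|---|---|---|
| Gaussian | $(\log n)^{-3(m+1)/2}$ | $(\log n)^{-3}$ |
| Logistic | $(\log n)^{-2(m+1)}$ | $(\log n)^{-4}$ |
| Worst case | $(\log n)^{-(m+1)}$ | $(\log n)^{-2}$ |

The worst case is attained by the error density proportional to $(\sin x/x)^4$. The single interval $I_n$ achieves all three rates. None of them can be improved by an analyst who knows the error law, knows the decision rates, and assumes the MLRP.

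## 5 Discussion

Inframarginality is usually treated as a problem about unknown risk distributions. Our results show that it depends just as much on how outcomes are recorded. With a binary outcome, even the MLRP cannot make the threshold gap identifiable. With dates, counts, or amounts from any of three broad families, the gap is identified whatever the risk distributions. Auditors therefore have good reason to keep these details, which are often discarded when an outcome is reduced to success or failure.

The approach has several limitations. First, it exchanges an assumption about risk for an assumption about outcomes. Errors whose spread varies with utility, or baseline hazards that differ by group, are not covered by Theorem 3. The tail test makes weaker structural demands, but it gives only a direction.

Second, precise measurement can require very large samples. Theorem 5 shows that this is unavoidable in the cases it covers. We have not determined the rates for durations or counts.

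Third, the procedures in Theorems 3–5 optimize over infinite-dimensional classes. We have not given efficient algorithms for them or evaluated them on data. Only Eqs. (1) and (2) are explicit.

Finally, as with other outcome tests, reading a threshold gap as prejudice presumes that decision makers forecast correctly and care about the recorded outcome (Canay et al., 2024).

## A Mathematical Appendix

We first prove a form of identification that survives weak limits. We then derive Theorems 3 and 4 from it, and finish with the two halves of Theorem 5.

We use the DKW inequality (Massart, 1990): an empirical distribution function based on $n$ observations is at Kolmogorov distance $r$ or more from the truth with probability at most $2e^{-2nr^2}$.

### A.1 Cancelling the Unknown Outcome Mechanism

Define the *profiles* of a model as follows. For additive outcomes and durations, $\pi_g=\mu_g$. For exponential families,
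$$\pi_g(du)=\frac{\mu_g(du)}{z_gZ(u)},\qquad z_g=\int\frac{d\mu_g}{Z}.$$
In every case $\pi_g$ is a probability distribution with the same support as $\mu_g$.

A common shift of both groups' utilities can be absorbed into the errors, the baseline, or the base measure. We may therefore normalize $t_0=0$ without changing $\Delta$ or the outcome laws. After this normalization, the profiles of models in $\mathcal M_B$ form a tight family on $[-B,\infty)$. For exponential families they are supported on $[-B,2B]$.

**Lemma 6.** *Let $M$ be a model of one of the three identified types. Let $M_k\in\mathcal M_B$ be normalized models of the same type whose outcome laws converge weakly to those of $M$, and whose profiles converge weakly to $\pi_0^*,\pi_1^*$. Then*
$$t(\pi_1^*)-t(\pi_0^*)=\Delta(M).$$
*For additive outcomes, also $v_k\to v$. For exponential families, $z_{1,k}/z_{0,k}$ has a finite positive limit.*

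*Proof.* Quantities without an index $k$ or a star refer to $M$. Write $t_g^*=t(\pi_g^*)$.

**Case 1** (Additive outcomes). Every additive model satisfies
$$\hat\nu_1\hat\mu_0=e^{-v\xi^2}\hat\nu_0\hat\mu_1.\tag{5}$$
Apply this to $M_k$. All four characteristic functions converge, and their limits are non-zero near the origin. Hence $v_k$ converges to a finite $v^*$. Comparing the limiting identity with Eq. (5) for $M$ gives
$$\hat\pi_1\hat\pi_0^*=e^{(v-v^*)\xi^2}\hat\pi_0\hat\pi_1^*$$
for all real $\xi$ near zero.

The four profiles have supports that are bounded below. Both sides are therefore analytic on the upper half-plane and continuous on its closure. Their difference vanishes on a real interval, so by Schwarz reflection it vanishes identically. Setting $\xi=is$ and using Eq. (3), we get
$$-s(t_1+t_0^*)=-(v-v^*)s^2-s(t_0+t_1^*)+o(s).$$
Thus $v=v^*$ and $t_1-t_0=t_1^*-t_0^*$.

**Case 2** (Durations). Let $\Phi_g(x)=\int\exp(xe^{-u})\,d\pi_g(u)$. On the support, $e^{-u}$ is positive and bounded. So $\Phi_g$ is a real-analytic bijection from $\mathbb R$ onto $(0,\infty)$ with positive derivative, and $\Psi=\Phi_1\circ\Phi_0^{-1}$ is real-analytic on $(0,\infty)$.

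The survival function of group $g$ is $S_g(y)=\Phi_g(-\Lambda(y))$. Hence $S_1=\Psi(S_0)$ on $(0,T)$, whatever the baseline.

Define $\Phi_{g,k},\Psi_k$ and $\Phi_g^*,\Psi^*$ in the same way. Weak convergence gives $\Phi_{g,k}\to\Phi_g^*$ pointwise. By monotonicity, these functions and their inverses converge locally uniformly, and so does $\Psi_k\to\Psi^*$. Also $S_{g,k}\to S_g$ on $(0,T)$, where $S_g$ is continuous.

It follows that $\Psi=\Psi^*$ on the range of $S_0$ over $(0,T)$. This range is a non-degenerate interval, so $\Psi=\Psi^*$ everywhere. By Eq. (3), applied to the law of $-e^{-U}$, we have $x^{-1}\log\Phi_g(x)\to e^{-t_g}$ as $x\to\infty$. Therefore
$$e^{-(t_1-t_0)}=\lim_{x\to\infty}\frac{\log\Psi(x)}{\log x}=e^{-(t_1^*-t_0^*)}.$$

**Case 3** (Exponential families). Now let $\Phi_g(y)=\int e^{uy}\,d\pi_g(u)$ and $\zeta=z_1/z_0$. Since $d\nu_g=z_g\Phi_g\,dh$,
$$\Phi_0\,d\nu_1=\zeta\,\Phi_1\,d\nu_0 .$$
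The same identity holds for $M_k$, and $\Phi_{g,k}\to\Phi_g^*$ locally uniformly. Integrating against continuous functions of compact support shows that $\zeta_k\to\zeta^*\in(0,\infty)$, and that $\Phi_0^*\,d\nu_1=\zeta^*\Phi_1^*\,d\nu_0$. Consequently,
$$\zeta\,\Phi_1\Phi_0^*=\zeta^*\,\Phi_0\Phi_1^*\qquad\text{on }\mathcal Y.\tag{6}$$

If $\mathcal Y$ is unbounded below, let $y\to-\infty$ in Eq. (6) and apply Eq. (3).

Otherwise, let $y_0=\min\mathcal Y$. The difference between the two sides of Eq. (6) is entire. Because the profiles have compact support, multiplying it by $e^{-Cy}$ for large $C$ makes it bounded on the half-plane $\operatorname{Re}y>y_0-1$. By the Blaschke condition, the real zeros $y\ge y_0$ of a non-zero bounded analytic function on this half-plane satisfy $\sum1/(1+|y|)<\infty$. Richness thus forces Eq. (6) to hold everywhere, and we may again let $y\to-\infty$. ∎

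For our counterexamples, we also need to embed given laws in a population that satisfies the MLRP.

**Lemma 7.** *Suppose $t_0\le t_1$, and $\mu_1$ has a density with respect to $\mu_0$ that is non-decreasing and at least $1/3$ on $[t_1,\infty)$. Then $\mu_0,\mu_1$ arise from a population satisfying the MLRP, with $q_0=1/4$ and $q_1=3/4$.*

*Proof.* Give group 0 the accepted mass $\mu_0/4$ and group 1 the accepted mass $3\mu_1/4$. On $[t_0,t_1)$, give group 1 rejected mass equal to $\mu_0/4$. Put each group's remaining mass at one common point below $t_0$. The ratio $dF_1/dF_0$ is at most $1/3$ at that point, equals $1$ on $[t_0,t_1)$, and equals $3\,d\mu_1/d\mu_0\ge1$ thereafter. ∎

### A.2 Proof of Theorem 3

*Identification.* Apply Lemma 6 to a constant sequence.

*Consistency.* The construction follows the idea of Dembo and Peres (1994). For integers $j,B\ge1$ and rational $c$, let $\mathcal A_j(c,B)$ be the set of pairs of outcome laws of models in $\mathcal M_B$ that satisfy
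$$|\Delta-c|\le2^{-j},\qquad \pi_g([t_g,t_g+2^{-j}])\ge1/B\quad(g=0,1).$$
For each $j$, the true pair belongs to at least one of these sets.

Suppose the true pair lies in the closure of $\mathcal A_j(c,B)$. Take normalized approximating models, and pass to a subsequence along which the profiles converge and $t_{1,k}\to t$. Then $|t-c|\le2^{-j}$. The endpoints of the limiting profiles lie in $[0,2^{-j}]$ and $[t,t+2^{-j}]$. By Lemma 6, the true gap satisfies
$$|\Delta-c|\le2^{1-j}.\tag{7}$$

Fix an enumeration of the pairs $(c,B)$. Let $c_{j,n}$ be the value of $c$ in the first pair for which $\mathcal A_j(c,B)$ is within distance $n^{-1/4}$ of the empirical laws, or zero if there is no such pair.

By DKW and Borel–Cantelli, the empirical laws are almost surely within $n^{-1/4}$ of the truth for all large $n$. The selected pair is then eventually the first one whose closure contains the truth, because the finitely many earlier sets are at positive distance from it. By Eq. (7), for each fixed $j$ the interval
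$$[c_{j,n}-2^{1-j},\ c_{j,n}+2^{1-j}]$$
eventually contains $\Delta$.

Let $J_n\le n$ be the largest integer such that the first $J_n$ of these intervals have a common point, and let $\hat\Delta_n$ be their smallest common point. For each $j$, eventually $J_n\ge j$, and so $|\hat\Delta_n-\Delta|\le2^{2-j}$.

*The converse.* We use the following consequence of the main theorem of Borwein and Erdélyi (1997). Let $0=\lambda_0<\lambda_1<\cdots$ be a finite or infinite sequence with $\sum_{i\ge1}1/\lambda_i<\infty$, and let $0<\varrho<1$. Then there is a constant $C$ such that
$$\sup_{[0,\varrho]}|P|\le C\sup_{[\varrho,1]}|P|$$
for every finite linear combination $P$ of the functions $x^{\lambda_i}$.

After a shift, assume $Z$ is finite on a neighborhood of $[0,2\delta]$. Since $h$ is not rich, its support is a sequence $y_0<y_1<\cdots$, and the inequality applies with $\lambda_i=y_i-y_0$ and $x=e^{u-3\delta/2}$. Thus, on the span of the functions $e^{uy_i}$, evaluation at $u=0$ is bounded by a multiple of the supremum norm on $[\delta,3\delta/2]$. By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\sigma$ on that interval with
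$$\int e^{uy}\,d\sigma(u)=1\qquad\text{for all }y\in\mathcal Y.$$

Let $\chi\ge0$ be smooth with support $[0,\delta/2]$, and set $\rho=\chi-\chi*\sigma$. The term $\chi*\sigma$ is smooth and supported in $[\delta,2\delta]$. We have $\int e^{uy}\rho(u)\,du=0$ for every $y\in\mathcal Y$. Integrating this against $h$ gives $\int Z\rho=0$.

Consider the densities $f_0(u)=1/\delta$ and $f_1(u)=2u/(3\delta^2)$ on $[\delta,2\delta]$. They have gap zero, and their ratio is at least $2/3$ and has positive derivative.

For small $\gamma>0$, the function $\tilde f_0=f_0+\gamma Z\rho$ is a density with lower endpoint $0$, and it has the same outcome law as $f_0$. The ratio $f_1/\tilde f_0$ is still increasing and at least $1/3$ on $[\delta,2\delta]$. Apply Lemma 7 to $(f_0,f_1)$ and to $(\tilde f_0,f_1)$. ∎

### A.3 Proof of Theorem 4

Code the outcome of a rejected applicant as $+\infty$. Let $\mathcal N$ be the set of pairs of laws of the coded outcome that arise from populations satisfying the hypotheses of part 1. Reject when the empirical pair is at distance at least $r_n$ from $\mathcal N$. Part 1 follows from DKW.

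If the true pair is at distance $d>0$ from $\mathcal N$, then once $r_n<d$ the test fails to reject with probability at most $4e^{-2n(d-r_n)^2}$. It therefore suffices to show that a population at distance zero from $\mathcal N$ has $\Delta\le0$.

Take a sequence in $\mathcal N$ converging to that population's laws. The decision rates and outcome laws converge, so $\kappa_k\to\kappa>0$. Normalize the models, and pass to a subsequence along which the profiles converge. We claim that
$$\pi_{1,k}((-\infty,u])\ge\kappa_k'\,\pi_{0,k}((-\infty,u])\qquad\text{for all }u,\tag{8}$$
where $\kappa_k'$ has a positive limit.

For additive outcomes and durations, Lemma 2 gives this with $\kappa_k'=\kappa_k$. For exponential families, likelihood ratio dominance is preserved when both laws are reweighted by $1/Z$, while $\mu_1\ge\kappa\mu_0$ implies $\pi_1\ge\kappa(z_0/z_1)\pi_0$. So Eq. (8) holds with $\kappa_k'=\min\{1,\kappa_kz_{0,k}/z_{1,k}\}$, which has a positive limit by Lemma 6.

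Passing to the limit in Eq. (8) at continuity points gives $t(\pi_1^*)\le t(\pi_0^*)$. By Lemma 6, $\Delta\le0$. ∎

### A.4 Proof of the Upper Bounds in Theorem 5

We use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose $f$ is analytic on a disc or half-disc and continuous on its closure. If $|f|\le M$ throughout, and $|f|\le\beta M$ on a boundary arc with $\beta\le1$, then $|f(z)|\le\beta^{\omega(z)}M$. Here $\omega(z)$ is the harmonic measure of the arc as seen from $z$.

Fix the error laws. Put $c_0=1/(24(m+3))$. For $0<\eta<1$, let $a(\eta)$ be the largest $a\le\eta^{-c_0}$ such that
$$\min_g|\hat\varepsilon_g(\xi)|\ge\eta^{1/8}\qquad\text{for all }|\xi|\le a.$$
By continuity at the origin, $a(\eta)$ is bounded away from zero as $\eta\to0$.

**Lemma 8.** *There are $C,\eta_0>0$ with the following property. Let $M,M'\in\mathcal S$, where $M$ has the fixed error laws and $M'$ has any admissible ones. If their outcome laws are within distance $\eta\le\eta_0$, then*
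$$|\Delta-\Delta'|\le C\,\big[a(\eta)\log(1/\eta)\big]^{-(m+1)}.$$

*Proof.* Translate all outcomes so that $t_0=0$, and normalize $M'$ so that $t_0'=0$. Write
$$a=a(\eta),\qquad \ell=\log(1/\eta),\qquad x_1=\Delta-\Delta',\qquad x_2=v'-v.$$

*Step 1: The differences $x_1,x_2$ tend to zero uniformly as $\eta\to0$.*

Take any sequence of such pairs with $\eta\to0$. Pass to a subsequence along which all four utility laws and their endpoints converge. By Eq. (4), each law puts mass at least $x/(2B)$ within distance $x$ of its endpoint, for all $x$ below a constant depending only on $m$ and $B$. So the limit of the endpoints is the endpoint of the limit.

The unprimed models converge to a model with the fixed errors. The primed outcome laws converge to the outcome laws of that model. Lemma 6 now gives $x_1,x_2\to0$.

*Step 2: An analytic function that is small at low frequencies.*

For $\operatorname{Re}p\ge0$, let $\phi_g(p)=\int e^{-p(u-t_g)}\,d\mu_g(u)$. Define $\phi_g'$ likewise for $M'$; in this proof, primes never denote derivatives. Set
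$$W(p)=\phi_1(p)\phi_0'(p)-e^{x_1p+x_2p^2}\phi_0(p)\phi_1'(p).$$

The first absolute moments of $\nu_0,\nu_1$ are uniformly bounded. Integrate by parts on $[-\eta^{-1/2},\eta^{-1/2}]$, and bound the tails by Markov's inequality and the Kolmogorov distance. This gives
$$|\hat\nu_g(\xi)-\hat\nu_g'(\xi)|\le C(1+|\xi|)\eta^{1/2}.$$

By symmetry between the groups, we may assume $v'\ge0$. Using Eq. (5) for $M'$,
$$|\hat\varepsilon_1(\xi)|\,|W(-i\xi)|=\big|\hat\nu_1\hat\mu_0'-e^{-v'\xi^2}\hat\nu_0\hat\mu_1'\big|\le\sum_g|\hat\nu_g-\hat\nu_g'|.$$
Since $c_0<1/8$, it follows for small $\eta$ that
$$|W(i\xi)|\le\eta^{1/4}\qquad\text{for }|\xi|\le a.\tag{9}$$

*Step 3: At large scales, the function is nearly a polynomial.*

From here on, constants depend only on $m$ and $B$. Let
$$\tau(s)=|x_1|s+|x_2|s^2,$$
and consider a scale $s\ge1$ with $\tau=\tau(s)\le1$. Let $\Omega$ and $\Omega_0$ be the closed discs centered at $1$ with radii $1$ and $1/2$. On $\Omega$ we have $\operatorname{Re}w\ge|w|^2/2$.

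Eq. (4) extends to all $x\ge0$ with a larger constant. Since $\phi_g(p)=p\int_0^\infty e^{-px}\mu_g([t_g,t_g+x])\,dx$, we have
$$\phi_g(p)=\sum_{j=1}^m j!\,c_j\,p^{-j}+O\big(|p|(\operatorname{Re}p)^{-m-2}\big).$$
With $J=2m+3$, this gives, uniformly on $\Omega$,
$$s\,w^J\phi_g(sw)=\sum_{j=1}^m j!\,c_j\,s^{1-j}w^{J-j}+O(s^{-m}).$$

Multiply these expansions in pairs. The function $H(w)=s^2w^{2J}W(sw)$ then satisfies
$$H=Q-e^{x_1sw+x_2s^2w^2}R+O(s^{-m})\qquad\text{on }\Omega.$$
Here $Q$ and $R$ are polynomials of degree $2J-2$, with bounded coefficients and leading coefficients at least $B^{-2}$. Expanding the exponential gives
$$\|H-P\|_\Omega\le C(\tau^2+s^{-m}),\qquad P=Q-R-(x_1sw+x_2s^2w^2)R,\tag{10}$$
where $\|\cdot\|_\Omega$ is the supremum norm.

The coefficient of $w^{2J}$ in $P$ controls $x_2s^2$. Given that, the coefficient of $w^{2J-1}$ controls $x_1s$. All norms on polynomials of degree at most $2J$ are equivalent, so
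$$\tau\le C\|P\|_\Omega,\qquad \|P\|_\Omega\le C\|P\|_{\Omega_0}.\tag{11}$$

*Step 4: The polynomial is small.*

Let $\lambda\ge1$ be a constant to be chosen, and set $s_*=a\ell/\lambda$. Suppose also that $s\le s_*$ and $\ell\ge\lambda$. Then $b=s\lambda/\ell$ satisfies $b\le\min\{a,s\}$.

On the half-disc $\{\operatorname{Re}p\ge0,\ |p|\le b\}$ we have $|W|\le1+e$, and Eq. (9) holds on its diameter. The harmonic measure of the diameter is $2\vartheta/\pi-1$, where $\vartheta$ is the angle it subtends. For $|p|\le b/2$ we have $\vartheta\ge2\arctan2$, so this measure exceeds $1/3$. Hence
$$|W(p)|\le(1+e)\,\eta^{1/12}\qquad\text{for }\operatorname{Re}p\ge0,\ |p|\le b/2.$$

Let $\Gamma$ be the arc of $\partial\Omega$ on which $|w|\le\lambda/(2\ell)$. Since $s\le\eta^{-c_0}\ell$ and $c_0(m+2)<1/24$, for small $\eta$ we have
$$|H|\le(1+e)\,s^2\eta^{1/12}\le\eta^{1/24}s^{-m}\qquad\text{on }\Gamma.$$

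The arc $\Gamma$ has length at least $\lambda/\ell$. Its harmonic measure in $\Omega$, seen from any point of $\Omega_0$, is therefore at least $\lambda/(6\pi\ell)$. A second application of the two-constants theorem gives
$$\|H\|_{\Omega_0}\le e^{-\lambda/(144\pi)}\big(\|H\|_\Omega+s^{-m}\big).$$
Combining this with Eqs. (10) and (11),
$$\|P\|_\Omega\le Ce^{-\lambda/(144\pi)}\|P\|_\Omega+C(\tau^2+s^{-m}),$$
where $C$ does not depend on $\lambda$. Choose $\lambda$ so that the first coefficient on the right is at most $1/2$. By Eq. (11), there is then a constant $C_1$ such that
$$\tau(s)\le C_1\big(\tau(s)^2+s^{-m}\big)\qquad\text{whenever }1\le s\le s_*\text{ and }\tau(s)\le1.\tag{12}$$

*Step 5: Continuation to the scale $s_*$.*

Let $\tau_0=\min\{1,1/(2C_1)\}$, and fix $s_0\ge1$ with $2C_1s_0^{-m}<\tau_0$. For small $\eta$ we have $s_*\ge s_0$, and Step 1 gives $\tau(s_0)\le\tau_0$.

By Eq. (12), for $s\in[s_0,s_*]$ the inequality $\tau(s)\le\tau_0$ implies
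$$\tau(s)\le2C_1s^{-m}<\tau_0.$$
Since $\tau$ is continuous, it never reaches $\tau_0$ on this interval. In particular, $|x_1|s_*\le2C_1s_*^{-m}$, which is the claim. ∎

We can now finish the upper bounds. By DKW, the true outcome laws are at distance less than $r_n$ from the empirical laws with probability at least $1-\alpha$. On that event $\Delta\in I_n$, and every model used to form $I_n$ is within $\eta=2r_n$ of the truth.

Apply Lemma 8, noting that $\log(1/\eta)$ is of order $\log n$. Under the three hypotheses of part 1, $a(\eta)$ is bounded below by a constant, a multiple of $(\log n)^{1/\gamma}$, and a positive power of $n$, respectively. ∎

### A.5 Proof of the Lower Bound in Theorem 5

We move one threshold by a perturbation that has almost no low-frequency content.

Let $N=\lceil12\log n\rceil$. Choose $b\ge2$ of order $(\log n)^{1/\gamma}$ such that $|\hat\varepsilon(\xi)|\le n^{-4}$ for $|\xi|\ge b$. Set
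$$S=bN,\qquad \delta=S^{-(m+1)}/50.$$

For $u\ge0$, define
$$k(u)=-b\,e^{-bu}L^{(1)}_{N-1}(bu),$$
where $L_r^{(j)}$ is the generalized Laguerre polynomial. We use the following standard facts, valid for $x\ge0$ and integers $j,r\ge0$ (Olver et al., 2010, Chapter 18):
$$\frac{d}{dx}\big[e^{-x}L_r^{(j)}(x)\big]=-e^{-x}L_r^{(j+1)}(x),\qquad |L_r^{(j)}(x)|\le\binom{r+j}{r}e^{x/2},$$
$$L^{(1)}_{N-1}=\sum_{r<N}L_r^{(0)},\qquad \int_0^\infty e^{-(p+1)x}L_r^{(0)}(x)\,dx=\frac{p^r}{(p+1)^{r+1}}.$$
Since $\binom{N+j}{j+1}\le N^{j+1}$ and $b\ge2$, they give
$$|k^{(j)}(u)|\le S^{j+1}e^{-u},\qquad 1+\int_0^\infty e^{-pu}k(u)\,du=\Big(\frac p{p+b}\Big)^N.\tag{13}$$

Because $\delta S\le1/2$, a Neumann series yields a function $\psi$ supported on $[0,\delta]$, with $|\psi|\le2$, such that $\psi+\psi*k=e^{-u}$ on $[0,\delta]$. Set $\rho=\psi+\psi*k$ on $[0,\infty)$. By Eq. (13), $\int\rho=0$. Moreover, for $u>\delta$ and $0\le j\le m$,
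$$|\rho^{(j)}(u)|\le2\delta S^{j+1}e^{\delta-u}\le e^{-u}/20.\tag{14}$$

On $[0,\infty)$, let
$$f_0(u)=2e^{-2u},\qquad f_1(u)=e^{-u},\qquad \tilde f_1=f_1-\rho.$$
The function $\tilde f_1$ is a density that vanishes on $[0,\delta]$ and is positive beyond it. The pairs $(f_0,f_1)$ and $(f_0,\tilde f_1)$ thus have gaps $0$ and $\delta$. By Eq. (14) and Taylor's theorem, both define models in $\mathcal S$.

Eq. (14) also shows that $\tilde f_1/f_0$ is increasing and greater than $1/3$ on $(\delta,\infty)$. The same is true of $f_1/f_0$ on $[0,\infty)$. Lemma 7 therefore embeds both pairs in populations that satisfy the MLRP and have the same decision rates.

The outcome laws for group 0 are identical. Those for group 1 have densities that differ by $\rho*\varepsilon$, the convolution of $\rho$ with the error law. By Eq. (13),
$$|\hat\rho(\xi)\hat\varepsilon(\xi)|=|\hat\psi(\xi)|\Big(\frac{\xi^2}{\xi^2+b^2}\Big)^{N/2}|\hat\varepsilon(\xi)|\le n^{-4}|\hat\psi(\xi)|.$$
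Here we use $2^{-N/2}\le n^{-4}$ when $|\xi|\le b$, and the choice of $b$ otherwise. Plancherel's theorem gives $\|\rho*\varepsilon\|_2\le n^{-4}$.

Both outcome laws have bounded first absolute moments. Applying Cauchy–Schwarz on $[-n^2,n^2]$ and Markov's inequality outside it gives $\|\rho*\varepsilon\|_1=O(n^{-2})$. The total variation distance between the two samples is therefore $O(1/n)$, while $\delta$ has the order claimed in the theorem. ∎
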